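# The Limits of Tilted Sampling: Changing Action Sets, Sparse Rewards, and a Cube-Root Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

In tilted sampling, a learner uses noisy bandit feedback to match the Gibbs distribution of an unknown reward, at inverse temperature $\beta$, on action sets that change over time. For $s$-sparse linear rewards in dimension $d$, Pedramfar and Ravanbakhsh bound the regret in both directions of KL by $\widetilde O(\min\{\sqrt{sdT},\beta sd\})$, and they leave matching lower bounds open. We determine the minimax rates of their three regrets under adaptively chosen action sets, up to logarithmic factors, once $\beta$, $s$ and $T$ exceed polylogarithmic thresholds. The reverse-KL rate is
$$\min\{T,\ \sqrt{sdT},\ (\beta sd^2T)^{1/3},\ \beta sd\}.$$
Thus neither of their two bounds can be improved by itself, while their minimum is loose by a factor of up to $s^{1/3}$. Forward KL has a smaller rate at low temperature. For total variation, the bound obtained through Pinsker's inequality is loose by $\sqrt d$ at long horizons. The lower bounds come from an environment that draws decoy actions from a posterior. The upper bounds come from a new cube-root guarantee for posterior sampling, valid for general reward classes.

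## 1 Introduction

Entropy-regularized control and KL-regularized fine-tuning both ask a learner to produce a distribution proportional to $e^{\beta f}\mu$, where $\mu$ is known and the reward $f$ is not. Pedramfar and Ravanbakhsh [1] study the online version of this task with time-varying action sets and call it *tilted sampling*.

They show that optimistic sampling (UCS) and posterior sampling (TS²) have regret $\widetilde O(\min\{\sqrt{d_E\gamma_TT},\beta d_E\gamma_T\})$, where $d_E$ is an eluder coefficient and $\gamma_T$ is a squared confidence radius. The product $d_E\gamma_T$ has order $d^2$ for linear rewards and $sd$ for sparse linear rewards. We ask how far these guarantees can be improved.

**The logarithmic branch.** The known lower bound for sampling with $d$ arms has order $\beta d\log T$ [3]. Transferring the tight bounds for classical linear bandits with adaptive action sets [4] gives at most order $\beta d^{3/2}$. We show that $\beta d^2$ is necessary, and likewise $\beta sd$ for sparse rewards.

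**An intermediate phase.** The bound in [1] passes directly from square-root to logarithmic growth at $T\approx\beta^2sd$. The true regret grows as $T^{1/3}$ throughout $\beta^2d/s\le T\le\beta^2s^2d$, unless the trivial bound $T$ is smaller.

**Three regrets.** Reverse KL, forward KL and total variation are controlled by a common analysis in [1]. Their minimax rates are different, as Table 1 shows.

| Regret | Bound in [1] | Minimax rate |
|---|---|---|
| Reverse KL | $\min\{\sqrt{sdT},\beta sd\}$ | $\Psi:=\min\{T,\sqrt{sdT},(\beta sd^2T)^{1/3},\beta sd\}$ |
| Forward KL | $\min\{\sqrt{sdT},\beta sd\}$ | $\Psi_{\rm fwd}:=\min\{\Psi,\ sT/\beta\}$ |
| Total variation | $\beta\sqrt{sdT}$ | $\Psi_{\rm tv}:=\min\{T,\ \beta\Psi+\beta\sqrt{sT}\}$ |

*Table 1: Rates for sparse linear rewards, up to logarithmic factors. Dense rewards correspond to $s=d$. Total variation is not normalized by the temperature.*

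**Contributions.**

- We construct one environment that forces the stated regret in both directions of KL on every learner.
- We prove a cube-root bound for TS² with any prior and any reward class, in terms of the entropy of the class and the eluder coefficient of its convex hull.
- We prove a total-variation bound in which the cost of exploration is additive, together with a matching lower bound.
- We show that an averaged form of TS² attains all three rates simultaneously.

Appendix A discusses earlier work and the ideas we borrow from it.

## 2 Problem Setup

Let $\mathcal A$ be an action space with a fully supported base measure $\mu$, let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be closed, and let $\beta\ge1$. We take $\mathcal A$ finite to avoid questions of measurability. No bound depends on its size.

An *environment* has a random seed $\omega$, which determines the reward $f\in\mathcal F$. Let $H_t$ list the action sets, actions and rewards before round $t$. In round $t$, the environment reveals a nonempty set $\mathcal A_t\subseteq\mathcal A$ determined by $(\omega,H_t)$. With $\mu_t=\mu(\cdot\mid\mathcal A_t)$, define
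$$S_{\beta,t}(g)(a)=\frac{e^{\beta g(a)}\mu_t(a)}{Z_{\beta,t}(g)},\qquad \pi_t^*=S_{\beta,t}(f),$$
where $Z_{\beta,t}(g)$ is the normalizing constant. The learner chooses $\pi_t=S_{\beta,t}(g_t)$ for an arbitrary function $g_t$, draws $A_t\sim\pi_t$, and observes $Y_t$. Given $(\omega,H_t,A_t)$, the noise $Y_t-f(A_t)$ is centered and $1$-sub-Gaussian.

**Regrets.** With expectations over all randomness, including $\omega$, put
$$R_{\rm rev}=\frac1\beta\,\mathbb E\sum_{t\le T}\mathrm{KL}(\pi_t\|\pi_t^*),\qquad R_{\rm fwd}=\frac1\beta\,\mathbb E\sum_{t\le T}\mathrm{KL}(\pi_t^*\|\pi_t),\qquad R_{\rm tv}=\mathbb E\sum_{t\le T}d_{\rm TV}(\pi_t,\pi^*_t).$$
These are the regrets of [1], except that the last is divided by $\sqrt\beta$ there.

**Linear classes.** We call $\mathcal F$ *$(d,s)$-linear* if there is a feature map $x:\mathcal A\to\mathbb R^d$ such that every $f\in\mathcal F$ equals $\langle x(\cdot),\theta\rangle$ for some $\theta$ with at most $s$ nonzero entries. Throughout, $s\le d$.

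**Algorithms.** Write $\mathcal H_t=(H_t,\mathcal A_t)$. TS² draws $\tilde f_t$ from the conditional law of $f$ given $\mathcal H_t$ and uses $S_{\beta,t}(\tilde f_t)$. *Averaged TS²* uses $\bar\pi_t=\mathbb E[\pi_t^*\mid\mathcal H_t]$. The two algorithms induce the same law of $(\omega,H_{T+1})$. By convexity, averaging increases none of the three regrets.

## 3 Lower Bounds

**Theorem 1 (Lower bounds for linear classes).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$ and $\Lambda=\log(d\min\{\beta,T\})$. Suppose that $\beta\ge C\Lambda$ and $\min\{s,T\}\ge C\Lambda^2$. Then there are a $(d,s)$-linear class and an environment with binary rewards in which every learner has*
$$R_{\rm rev}\ge c\,\Psi/\Lambda^2\qquad\text{and}\qquad R_{\rm fwd}\ge c\,\Psi_{\rm fwd}/\Lambda^2.$$
*There are also such a class and environment in which every learner has $R_{\rm tv}\ge c\,\Psi_{\rm tv}/\Lambda^3$.*

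The proof is in Appendix B. The learner may know the law of the environment, so the bounds apply to Bayesian regret as well as to worst-case regret. For $T\ge\beta^2s^2d$, both KL regrets are $\Omega(\beta sd/\log^2(\beta d))$.

**Posterior decoys.** The parameter encodes a secret word of length about $s/2$. A *probe* guesses $m$ letters of this word and is rewarded for its correct guesses. In each of $J$ phases, the environment offers a safe action and $K$ probes cut from posterior samples of the word. With probability $\varepsilon$, it replaces one probe by a probe cut from the true word.

The action set has the same distribution whether or not a probe is planted, but the target does not. It concentrates on the planted probe if there is one, and on the safe action otherwise. The learner must therefore pay for testing decoys or pay for missing the rare planted probes.

**Where the exponent comes from.** The following count guides the proof. Put $L=\log K$ and take a reward gap $\Delta\approx L/\beta$. The word stays secret if $\varepsilon Jm\lesssim s$ and $\varepsilon T\Delta^2\lesssim md$. The planted probe stays hidden if $m\lesssim JL$. When all three constraints are tight,
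$$J^3\approx \frac{sT}{\beta^2d},\qquad \text{regret}\approx\varepsilon T\Delta\approx\beta dJ\approx(\beta sd^2T)^{1/3}.$$
The endpoints $J\approx1$ and $J\approx s$ give the two branches of [1].

## 4 Matching Upper Bounds

### 4.1 A Cube-Root Bound for General Classes

We use a clipped squared eluder coefficient, as in [6], applied to the convex hull of the class.

**Definition 1.** For $a,a_1,\dots,a_n\in\mathcal A$, let
$$\sigma(a;a_{1:n})=\min\Bigg\{1,\ \sup_{g,g'\in\operatorname{conv}\mathcal F}\frac{|g(a)-g'(a)|}{\sqrt{1/T+\sum_{i\le n}(g(a_i)-g'(a_i))^2}}\Bigg\}.$$
Let $N(\alpha)$ be the covering number of $\mathcal F$ at radius $\alpha$ in the supremum norm. Define
$$D=\max\Big\{1,\ \sup_{a_{1:T}}\sum_{t\le T}\sigma(a_t;a_{<t})^2\Big\},\qquad \gamma=\log\big(3T\,N(1/T)\big).$$

**Theorem 2 (Sampling regret of TS²).** *For every class and every environment, TS² satisfies*
$$R_{\rm rev}=R_{\rm fwd}\le 8(\beta D^2\gamma T)^{1/3},\qquad R_{\rm tv}\le2\beta R_{\rm rev}+10\beta\sqrt{\gamma T}.$$
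*Averaged TS² also satisfies $R_{\rm fwd}\le T(2+\log N(1/\beta))/\beta$.*

The proof, in Appendix C, introduces an observer who receives a sample from the true target with probability $p$ in each round. A variance potential bounds the observer's cumulative error $U$ by roughly $\sqrt{D\gamma/p}$. Since the target is a Gibbs distribution, these samples carry at most $p\beta U$ nats in total. The learner consequently trails the observer by roughly $\sqrt{DTp\beta U}$. Balancing the two terms gives the cube root. The observer appears only in the analysis.

### 4.2 Minimax Rates

**Theorem 3 (Upper bounds for linear classes).** *For every $(d,s)$-linear class and every environment, averaged TS² satisfies*
$$R_{\rm rev}=\widetilde O(\Psi),\qquad R_{\rm fwd}=\widetilde O(\Psi_{\rm fwd}),\qquad R_{\rm tv}=\widetilde O(\Psi_{\rm tv}),$$
*where $\widetilde O$ hides powers of $\log(3\beta dT)$. TS² satisfies the first and third bounds. For binary rewards, there is also a learner that uses no prior and satisfies all three bounds for every $f\in\mathcal F$ and every adaptive rule for choosing action sets.*

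The proof is in Appendix D. Theorems 1 and 3 together establish Table 1.

## 5 Limitations and Future Directions

The bounds match only up to logarithmic factors, so they do not determine the coefficient of $\log T$ as $T\to\infty$. Theorem 1 uses action sets that depend on the parameter and on past rewards. The upper bounds of [1] cover such sets, but we do not claim the same lower bounds for fixed or independently drawn sets. The prior-free learner in Theorem 3 comes from minimax duality, and we do not give an efficient implementation.

Some condition like $\beta\gtrsim\log d$ is necessary in Theorem 1. Any two targets have density ratio at most $e^{2\beta}$, so at high temperature the dependence on the eluder dimension can be avoided; see also [8].

## Appendix A: Related Works

**Sampling and KL-regularized bandits.** The finite-armed problem is studied in [2], and logarithmic regret for optimism with general reward classes is proved in [6]. Zhao et al. [7] give a lower bound proportional to $\beta$ times the metric entropy. Ji et al. [3] give $\Omega(\beta K\log(T/(\beta^2K)))$ for $K$ arms under strong regularization, and $\widetilde\Omega(\sqrt{KT})$ under weak regularization. None of these lower bounds contains the product of dimension and entropy.

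**Linear bandits with adaptive action sets.** The closest work is that of Jin [4]. With $K\ge d$ adaptively chosen actions per round and $T\ge d^2$, he proves that classical minimax regret is $\widetilde\Theta(\sqrt{dT}\min\{\sqrt d,(d\log K)^{1/4}\})$.

For a uniform base measure, classical and reverse-KL regret differ by at most $T\log K/\beta$. His lower bound therefore yields the dense reverse-KL case of Theorem 1, with Gaussian noise, for $d^2\le T\lesssim\beta^2d^{3/2}$. This transfer never gives more than order $\beta d^{3/2}$, whatever the horizon. It does not address sparsity or forward KL.

We build on two ideas from [4]: hiding an exchangeable good action in successive blocks, and comparing the learner with a predictor that receives occasional corrections. Rare planting, the treatment of a non-Gaussian posterior in Lemma 2, and the use of target samples as corrections are added here.

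Oh and Lee [5] prove a classical gap-dependent bound $\Omega(d^2/\Delta)$ using exponentially many actions. Under the same transfer it gives only order $\beta d$.

**Information-theoretic tools.** The upper bound uses the probability-matching argument of [10] and a quantized parameter, as in [11]. Lemma 1 adapts the change of measure in [12]. In Lemma 2, telescoping information over phases is in the spirit of correlation rounding [13], and the comparison of one probe with a fresh sample resembles the individual-sample bounds of [14].

## Appendix B: Proof of Theorem 1

Let $\eta>0$ be a sufficiently small absolute constant. By conditioning on the learner's private randomness, we may assume that $\pi_t$ is a function of $\mathcal H_t$. We use two standard facts. Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $6(p-p')^2$. For any event $S$,
$$\mathrm{KL}(P\|Q)\ge P(S)\log\frac1{Q(S)}-\log2.\tag{1}$$

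### B.1 The environment

Put $k=\lfloor(s-1)/2\rfloor$ and $q=\lfloor(d-1)/k\rfloor$. Then $k\ge s/4$, $q\ge2$ and $kq\ge d/4$. The construction has positive integer parameters $m,K,J,\ell$ and real parameters $\Delta$ and $\varepsilon\in(0,1/2]$. Write
$$L=\log K,\qquad T_0=J\ell\le T,\qquad n=\lceil\min\{\varepsilon L,3\}\,T_0\rceil.$$

The secret word $w$ is uniform on $[q]^k$. A *fragment* $z$ is a set of $m$ pairs $(b,r)\in[k]\times[q]$ with distinct positions $b$. Let $\operatorname{agr}(z,w)$ be the fraction of these pairs with $r=w_b$. Let $\kappa(\cdot\mid w)$ be the law of the fragment obtained by reading $w$ on a uniformly random set of $m$ positions.

The actions are a safe action $\circ$ and the probes $(i,z)$, where $i\in[K]$ and $z$ is a fragment. The base measure is uniform. Rewards are Bernoulli with means
$$f_w(\circ)=\tfrac12+\tfrac{15}{16}\Delta,\qquad f_w(i,z)=\tfrac12+\Delta\operatorname{agr}(z,w).$$
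This class is $(d,s)$-linear, with
$$\theta=e_0+\Delta\sum_be_{b,w_b},\qquad x(\circ)=\big(\tfrac12+\tfrac{15}{16}\Delta\big)e_0,\qquad x(i,z)=\tfrac12e_0+\frac1m\sum_{(b,r)\in z}e_{b,r}.$$

There are $J$ phases of $\ell$ rounds. The *record* $G_j$ contains all actions and rewards before phase $j$, together with all variables drawn in steps 1 and 2 below in earlier phases. Define a distribution on words by
$$\rho_j(w')\ \propto\prod_{\text{earlier planted }z}\kappa(z\mid w')\prod_{\text{earlier }t}f_{w'}(A_t)^{Y_t}(1-f_{w'}(A_t))^{1-Y_t}.\tag{2}$$
Phase $j$ proceeds as follows.

1. Draw $K$ independent *decoy words* from $\rho_j$. From the $i$th word, draw a *decoy fragment* $z_i$ using $\kappa$.
2. Independently draw $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$ and a uniform index $i_j\in[K]$. If $\xi_j=1$, replace $z_{i_j}$ by a *planted fragment* drawn from $\kappa(\cdot\mid w)$.
3. Offer $\{\circ,(1,z_1),\dots,(K,z_K)\}$ in each round of the phase.

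Once $n$ probes have been played in total, only $\circ$ is offered, although steps 1 and 2 continue. Only $\circ$ is offered after round $T_0$.

Every factor of the likelihood of $G_j$ that is missing from (2) depends on the record alone. Hence $\rho_j$ is the posterior of $w$ given $G_j$ for every learner, and the environment does not depend on the learner.

We assume the following conditions, which are verified in B.5.

- **(P1)** $\varepsilon J\ge1$ and $\varepsilon Jm\le\eta k$.
- **(P2)** $n\Delta^2\le\eta^3mkq/3$.
- **(P3)** $1/\eta\le L\le\eta m$ and $T_0\log(2|\mathcal A|)\le\eta^2\sqrt K$.
- **(P4)** $m\log q\le\eta JL$.
- **(P5)** $32L/\beta\le\Delta\le1/4$.

They imply $\eta^{-2}\le m\le\eta k$, $\ \log(JK)\le2\eta m$, and $\ell\le\varepsilon T_0\le n/2$.

### B.2 The decoys have low reward

Let $\mathcal E_j$ be the event that all $K$ decoy fragments drawn in step 1 of phase $j$ have agreement at most $7/8$ with $w$. Let $\mathcal E=\bigcap_j\mathcal E_j$.

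**Lemma 1.** $\mathbb P(\mathcal E^c)\le1/16$.

*Proof.* Write $G=G_{J+1}$. We first show that
$$I(w;G)\le8\sqrt\eta\,k\log q.\tag{3}$$

Put $n_0=nm/(\eta k)$. Let $F_b$ be the event that some planted fragment contains position $b$, or that probes containing position $b$ are played more than $n_0$ times. At most $n$ probes are played, so at most $\eta k$ positions satisfy the second condition. By (P1),
$$\frac1k\sum_b\mathbb P(F_b)\le\frac{\varepsilon Jm}k+\eta\le2\eta.$$

Fix $b$ and put $V_b=(G,w_{-b})$. Consider three laws of $V_b$.

- $P_r$ is its true law given $w_b=r$.
- $P'_r$ results from two changes to that process. Planted fragments show the letter $1$ whenever they contain position $b$. Also, position $b$ contributes to the mean reward only in the first $\lfloor n_0\rfloor$ plays of probes containing $b$.
- $Q$ is defined like $P'_r$, except that position $b$ never contributes. It does not depend on $r$.

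All three processes draw decoys by applying formula (2) to their record. In the modified processes, the word with letters $w_{-b}$ and letter $1$ at position $b$ has positive weight, so the formula remains well defined.

The first two processes can be coupled to agree unless $F_b$ occurs. Thus $d_{\rm TV}(P_r,P'_r)\le\mathbb P(F_b\mid w_b=r)$.

The last two differ only in the reward means, by $\Delta/m$, at those of the first $\lfloor n_0\rfloor$ plays containing $b$ that guess the letter $r$. Each such play guesses exactly one letter at $b$. The chain rule and (P2) give
$$\frac1q\sum_r\mathrm{KL}(Q\|P'_r)\le\frac{6\Delta^2n_0}{m^2q}\le2\eta^2.$$
Let $\delta_b=q^{-1}\sum_rd_{\rm TV}(P_r,Q)$. Pinsker's inequality gives $\delta_b\le\mathbb P(F_b)+\eta$, so the average of $\delta_b$ over $b$ is at most $3\eta$.

The law of $(w_b,V_b)$ is within total variation $2\delta_b$ of the product of its marginals. We can therefore construct a uniform letter $w'_b$, independent of $V_b$, with $p_b:=\mathbb P(w'_b\ne w_b)\le2\delta_b$. Since
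$$\log q=H(w'_b\mid V_b)\le H(w_b\mid V_b)+H(w'_b\mid w_b),$$
Fano's inequality gives
$$I(w_b;V_b)\le h(p_b)+p_b\log q\le3\sqrt{p_b}\log q.$$
Here $h(p)\le2\sqrt p\log2$ is the binary entropy. The letters of $w$ are independent, so $I(w;G)\le\sum_bI(w_b;V_b)\le3\sqrt{6\eta}\,k\log q$. This proves (3).

Let $S$ be the event that some decoy word agrees with $w$ in at least $3k/4$ positions. If $w$ and $G$ were independent, the Chernoff bound would give $S$ probability at most
$$JK\exp\big(-k\,\mathrm{kl}(3/4,1/q)\big)\le JKq^{-k/6}\le q^{-k/12},$$
where $\mathrm{kl}$ is the Bernoulli divergence. By (1) and (3), $\mathbb P(S)\le96\sqrt\eta+12/k$.

Finally, suppose a decoy word agrees with $w$ in fewer than $3k/4$ positions. By Hoeffding's inequality for sampling without replacement, its fragment has agreement above $7/8$ with probability at most $e^{-m/32}$. Hence
$$\mathbb P(\mathcal E^c)\le96\sqrt\eta+12/k+JKe^{-m/32}\le1/16$$
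for small $\eta$. ∎

### B.3 The planted probe stays hidden

Let $j(t)$ be the phase of round $t$. For $j=j(t)$, let $\mathcal B_t$ be the event that $\pi_t(i_j,z_{i_j})>K^{-1/2}$.

**Lemma 2.** $\ T_0^{-1}\sum_{t\le T_0}\mathbb P(\mathcal B_t\mid\xi_{j(t)}=1)\le1/8$.

*Proof.* Draw one extra fragment $z^\star\sim\kappa(\cdot\mid w)$, independently of the whole interaction given $w$. It is used only in this proof.

Fix $j$ and condition on $G_j$. Let $P^0$ and $P^1$ be the conditional laws given $\xi_j=0$ and $\xi_j=1$. Let $M=(z_1,\dots,z_K)$ be the fragments after step 2, and let $X=X_j$ list the actions and rewards of the phase. Under $P^0$, the variables $w,i_j,z_1,\dots,z_K$ are independent, and each $z_i$ has law $\bar\kappa=\sum_{w'}\rho_j(w')\kappa(\cdot\mid w')$.

*The likelihood ratio.* On $(w,i_j,M,X)$, the density of $P^1$ with respect to $P^0$ is $\kappa(z_{i_j}\mid w)/\bar\kappa(z_{i_j})$. Under $P^0$, the posterior of $w$ given $(i_j,M,X)$ is $\rho_j$ reweighted by the reward likelihoods of the phase. It depends on $X$ alone, and we call it $\rho_X$. On $(i_j,M,X)$, the density is therefore $\lambda(z_{i_j},X)$, where
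$$\lambda(z,X)=\frac{\sum_{w'}\rho_X(w')\kappa(z\mid w')}{\bar\kappa(z)}.$$

The function $\lambda$ is also the density of $(z^\star,X)$ under $P^0$ with respect to $\nu:=\bar\kappa\otimes P^0_X$. Thus
$$\iota_j:=I_{P^0}(z^\star;X)=\mathbb E^0\log\lambda(z^\star,X).$$
The negative part of this logarithm has mean at most $\mathbb E^0[1/\lambda(z^\star,X)]\le1$. With $B=K^{1/4}$, Markov's inequality gives
$$\mathbb E_\nu\min\{\lambda,B\}\ge P^0\big(\lambda(z^\star,X)\le B\big)\ge1-\frac{4(\iota_j+1)}L.\tag{4}$$

*Comparison with a fresh fragment.* By independence of the $z_i$ and (P3),
$$\sum_iI_{P^0}(z_i;X)\le H_{P^0}(X)\le\ell\log(2|\mathcal A|)\le\eta^2\sqrt K.$$
Under $P^0$, the index $i_j$ is independent of $(M,X)$. By convexity and Pinsker's inequality, the law of $(z_{i_j},X)$ is within total variation $\eta K^{-1/4}$ of $\nu$. Together with (4) and $\mathbb E^0\lambda(z_{i_j},X)=1$, this yields
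$$\mathbb E^0\big(\lambda(z_{i_j},X)-B\big)_+\le\frac{4(\iota_j+1)}L+\eta.$$
At most $\sqrt K$ probes have probability above $K^{-1/2}$ under $\pi_t$, so $P^0(\mathcal B_t)\le K^{-1/2}$. Therefore
$$P^1(\mathcal B_t)\le B\,P^0(\mathcal B_t)+\mathbb E^0\big(\lambda(z_{i_j},X)-B\big)_+\le K^{-1/4}+\frac{4(\iota_j+1)}L+\eta.\tag{5}$$

*Summing over phases.* We now remove the conditioning. The coin $\xi_j$ is independent of $G_j$ and equals zero with probability at least $1/2$. By data processing and the chain rule,
$$m\log q\ge I(z^\star;w)\ge\sum_jI(z^\star;G_{j+1}\mid G_j)\ge\sum_jI(z^\star;X_j\mid G_j,\xi_j)\ge\frac12\sum_j\mathbb E\,\iota_j.$$
By (P4), the average of $\mathbb E\,\iota_j$ is at most $2\eta L$. Averaging (5) and using $L\ge1/\eta$ bounds the quantity in the lemma by $17\eta\le1/8$. ∎

### B.4 From hidden probes to regret

**Proposition 1.** *Under (P1)–(P5), every learner satisfies, for an absolute constant $c>0$,*
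$$R_{\rm rev}\ge c\,\varepsilon T_0\Delta,\qquad R_{\rm fwd}\ge c\,\varepsilon T_0L/\beta,\qquad R_{\rm tv}\ge c\,\varepsilon T_0.$$

*Proof.* Put $\tau=e^{-\beta\Delta/32}\le1/K$. Suppose that $\mathcal E_j$ holds and probes are still offered. The best action is the planted probe if $\xi_j=1$, and $\circ$ if $\xi_j=0$. It exceeds each of the other $K$ actions by at least $\Delta/16$. The target mass outside the best action is thus at most $Ke^{-\beta\Delta/16}\le\tau$.

Let $N_{\rm pr}$ be the total number of probes played.

*Case 1: $\mathbb P(N_{\rm pr}\ge n/2)\le1/4$.* Consider the event that $\mathcal E_j$ holds and fewer than $n/2$ probes were played before phase $j$. It is independent of $\xi_j$, and by Lemma 1 it has probability at least $11/16$. On this event probes are offered throughout the phase, because $\ell\le n/2$.

By Lemma 2, there are in expectation at least $\varepsilon T_0/2$ rounds in which the planted probe has target mass at least $1-\tau$ and learner mass at most $K^{-1/2}$. In each such round the total variation is at least $1/2$, and (1) gives
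$$\mathrm{KL}(\pi_t\|\pi_t^*)\ge\frac{\beta\Delta}{64}-\log2\ge\frac{\beta\Delta}{128},\qquad \mathrm{KL}(\pi_t^*\|\pi_t)\ge\frac L4-\log2\ge\frac L8.$$
The three claims follow.

*Case 2: $\mathbb P(N_{\rm pr}\ge n/2)>1/4$.* Then $n\le2T_0$, so the definition of $n$ forces $n\ge\varepsilon LT_0\ge1/\eta$. Let $\mathcal T$ be the set of rounds in phases where $\mathcal E_j$ holds and $\xi_j=0$. Put $y_t=1-\pi_t(\circ)$ and $y_t^*=1-\pi_t^*(\circ)$.

Membership in $\mathcal T$ is determined before $A_t$ is drawn. Planted phases contain $\varepsilon T_0\le\eta n$ rounds in expectation. Hence
$$\mathbb E\sum_{t\in\mathcal T}y_t\ge\mathbb E[N_{\rm pr}\mathbf 1_{\mathcal E}]-\varepsilon T_0\ge\frac{3n}{32}-\eta n\ge\frac n{16}.$$
For $t\in\mathcal T$ we have $y_t^*\le\tau$, so $d_{\rm TV}(\pi_t,\pi_t^*)\ge y_t-\tau$. Comparison with the Hellinger distance gives
$$\mathrm{KL}(\pi_t^*\|\pi_t)\ge\big(\sqrt{y_t}-\sqrt{y_t^*}\big)^2\ge y_t/2-\tau.$$
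The Donsker–Varadhan inequality, applied to $(\beta\Delta/64)\mathbf 1\{a\ne\circ\}$, gives
$$\mathrm{KL}(\pi_t\|\pi_t^*)\ge\frac{\beta\Delta}{64}y_t-\tau e^{\beta\Delta/64}\ge\frac{\beta\Delta}{64}y_t-K^{-1/2}.$$
By (P3), each of the subtracted terms sums to at most $1$ over the rounds. Thus $R_{\rm tv}\ge cn$, $R_{\rm fwd}\ge cn/\beta$ and $R_{\rm rev}\ge cn\Delta$. Since $n\ge\varepsilon LT_0$, the claims follow. ∎

### B.5 Choice of parameters

For $T\ge\beta^2d^3$, the quantities $\Lambda$, $\Psi$, $\Psi_{\rm fwd}$ and $\min\{T,\beta\Psi\}$ do not depend on $T$. In this subsection we may therefore assume $T\le\lceil\beta^2d^3\rceil$, which gives $\log(dT)\le5\Lambda$.

We choose the constants in the order $\eta$, $C_1$ large, $c_1$ small, and $C$ large. Constants hidden by $\lesssim$ do not depend on $c_1$ or $C$.

Let $\beta_0=\min\{\beta,sT/\Psi\}$. Then $\beta_0\ge\min\{\beta,s\}\ge C\Lambda$ and $\Psi\ge\min\{s,T\}\ge C\Lambda^2$. Moreover,
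$$\Psi\le\min\{T,\ sT/\beta_0,\ \beta_0sd,\ (\beta_0sd^2T)^{1/3}\}.\tag{6}$$
This is immediate if $\beta_0=\beta$. Otherwise it follows from $\beta_0=sT/\Psi$ and $\Psi^2\le sdT$. Define
$$y=\frac{c_1\beta_0\Psi}{T\Lambda^2},\qquad v=\frac{yT}{\beta_0^2d},\qquad u=1+\Lambda v.$$
By (6),
$$\Lambda^2y\le c_1\min\{\beta_0,s\},\qquad \Lambda^2v\le c_1\min\{s,T\},\qquad \Lambda^6yv^2\le c_1s.\tag{7}$$
Now set
$$K=\big\lceil e^{\max\{y,\Lambda/\eta\}}\big\rceil,\qquad \varepsilon=\frac y{2L},\qquad \Delta=\frac{32L}{\beta_0},$$
$$m=\lceil C_1Lu\rceil,\qquad J=\Big\lceil\max\Big\{\frac1\varepsilon,\frac{m\Lambda}{\eta L}\Big\}\Big\rceil,\qquad \ell=\Big\lfloor\frac TJ\Big\rfloor.$$
We have $y\le L\lesssim y+\Lambda$, so $\varepsilon\le1/2$. Using $\beta_0\Psi\ge C^2\Lambda^3$ and (7),
$$J\lesssim1+\Lambda/y+u\Lambda\lesssim\Big(\frac1C+\frac1{c_1C^2}+c_1\Big)T.$$
Hence $J\le T$ and $T_0\ge T/2$. We check the five conditions.

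- **(P1).** We have $\varepsilon J\ge1$ by definition. By (7),
$$\varepsilon Jm\lesssim Lu+yu^2\Lambda\lesssim\Lambda+\Lambda^2v+\Lambda y+\Lambda^3yv^2\lesssim(1/C+c_1)s,$$
which is at most $\eta k$ by the choice of constants.
- **(P2).** Since $\varepsilon T_0\ge1$, we have $n\le6\min\{y,1\}T$. Also $\min\{y,1\}L\le2y\Lambda/\eta$. Thus $n\Delta^2$ is at most an absolute constant times $L\Lambda vd/\eta$. As $kq\ge d/4$, the condition holds for large $C_1$.
- **(P3).** The bounds on $L$ hold by construction. We have $\log(2|\mathcal A|)\le2+L+m\log d\le3d^2$. For small $\eta$, also $\sqrt K\ge(dT)^{1/(10\eta)}\ge3d^2T/\eta^2$.
- **(P4).** This follows from $\log q\le\Lambda$ and the definition of $J$.
- **(P5).** We have $\beta_0\le\beta$ and $\Delta\lesssim(y+\Lambda)/\beta_0\le c_1+1/C$.

We apply Proposition 1, using $\varepsilon L=y/2$, $\ \varepsilon\gtrsim\min\{1,y/\Lambda\}$ and $\beta_0\Psi=\min\{\beta\Psi,sT\}$. For a new absolute constant $c$, this gives
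$$R_{\rm rev}\ge\frac{c\,\Psi}{\Lambda^2},\qquad R_{\rm fwd}\ge\frac{c\,\Psi_{\rm fwd}}{\Lambda^2},\qquad R_{\rm tv}\ge\frac{c\min\{T,\beta\Psi\}}{\Lambda^3}.\tag{8}$$

### B.6 The remaining total-variation term

We use Assouad's method. Let $k'=s-1$. Offer the actions $(b,\pm)$ for $b\in[k']$ in every round, with uniform base measure. Rewards are Bernoulli with means $\frac12\pm\delta\chi_b$, where $\chi$ is uniform on $\{-1,1\}^{k'}$ and
$$\delta=\min\Big\{\frac1{4\beta},\ \frac18\sqrt{k'/T}\Big\}.$$
This class is $(d,s)$-linear, and $\pi_t^*(b,+)-\pi_t^*(b,-)=\chi_b\tanh(\beta\delta)/k'$.

Flipping $\chi_b$ changes the law of the history by a KL divergence of at most $24\delta^2$ times the expected number of plays of pair $b$. Averaged over $b$ and $\chi$, this is at most $24\delta^2T/k'\le3/8$. By Pinsker's inequality, every estimator of $\chi$ errs on at least a quarter of the coordinates in expectation.

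Estimate $\chi_b$ by the sign of $\pi_t(b,+)-\pi_t(b,-)$. Each error contributes at least $\tanh(\beta\delta)/(2k')$ to $d_{\rm TV}(\pi_t,\pi^*_t)$. Therefore
$$R_{\rm tv}\ge\frac T8\tanh(\beta\delta)\ge c\min\{T,\beta\sqrt{sT}\}.$$
Taking the larger of this bound and the last bound in (8) completes the proof of Theorem 1. ∎

## Appendix C: Proof of Theorem 2

### C.1 Preliminaries

Write $\bar f_t=\mathbb E[f\mid\mathcal H_t]$. For the analysis, draw $A_t^*\sim\pi_t^*$ using fresh randomness. Given $\mathcal H_t$, both $A_t$ and $A_t^*$ have law $\bar\pi_t$, and $A_t$ is independent of $(\omega,A^*_{\le t})$.

As in [1, Lemma 5], the functions $f$ and $\tilde f_t$ are conditionally i.i.d. The two expected divergences therefore agree, and the log-partition terms cancel. For TS² this gives
$$R_{\rm rev}=R_{\rm fwd}=\sum_tr_t,\qquad r_t=\mathbb E\,(f-\bar f_t)(A_t^*)\le1.\tag{9}$$

Let $W$ be a finite-valued random variable such that $(W,\omega)$ is independent of $A_t$ given $\mathcal H_t$, and $W$ is independent of $Y_t$ given $(\omega,\mathcal H_t,A_t)$. Given $(\mathcal H_t,A_t)$, the reward $Y_t$ is sub-Gaussian with variance proxy $5/4$. If $Y$ has variance proxy $v$ under $Q$, then $(\mathbb E_PY-\mathbb E_QY)^2\le2v\,\mathrm{KL}(P\|Q)$. It follows that
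$$\mathbb E\Big[\big(\mathbb E[f\mid\mathcal H_t,W]-\bar f_t\big)(A_t)^2\Big]\le3\,I(W;Y_t\mid\mathcal H_t,A_t).\tag{10}$$

Take $W$ to be the nearest point to $f$ in a minimal $(1/T)$-cover. Given $W$, each $f(a)$ has conditional variance at most $T^{-2}$. Summing (10) and applying the chain rule gives
$$\sum_t\mathbb E\,(f-\bar f_t)(A_t)^2\le3\log N(1/T)+1/T\le3\gamma.\tag{11}$$

Finally, every difference $h$ of two members of $\operatorname{conv}\mathcal F$ satisfies
$$|h(a)|\le\sigma(a;a_{1:n})\sqrt{1/T+\textstyle\sum_{i\le n}h(a_i)^2}+\sigma(a;a_{1:n})^2.\tag{12}$$
This follows from Definition 1 when $\sigma<1$, and from $|h|\le1$ when $\sigma=1$.

### C.2 The cube-root bound

Fix $p\in(0,1]$ and draw independent coins $\zeta_t\sim\mathrm{Bernoulli}(p)$. The *hint* $W_t$ equals $A_t^*$ if $\zeta_t=1$ and is blank otherwise. Hints do not affect the interaction. Let $\mathcal G_t=(\mathcal H_t,W_{<t})$ and $\hat f_t=\mathbb E[f\mid\mathcal G_t]$. Then $r_t=u_t+v_t$, where
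$$u_t=\mathbb E\,(f-\hat f_t)(A_t^*),\qquad v_t=\mathbb E\,(\hat f_t-\bar f_t)(A_t^*).$$
Put $U=\sum_tu_t$.

**Lemma 3.** $U\le2\sqrt{D\gamma/p}+D$.

*Proof.* Let $\delta_t=\mathbb E[f\mid\mathcal G_t,A_t^*]-\hat f_t$. Then $u_t=\mathbb E\,\delta_t(A_t^*)$ and $\mathbb E[f\mid\mathcal G_t,W_t]=\hat f_t+\zeta_t\delta_t$. Define
$$\Phi_t=\mathbb E\sum_{i<t}(f-\hat f_t)(A_i)^2.$$
Conditional expectation minimizes squared error. We may therefore bound $\Phi_{t+1}$ by replacing $\hat f_{t+1}$ with $\hat f_t+\zeta_t\delta_t$ at $A_1,\dots,A_{t-1}$, and with $\bar f_t$ at $A_t$. By orthogonality,
$$\Phi_{t+1}\le\Phi_t-p\,\mathbb E\sum_{i<t}\delta_t(A_i)^2+\mathbb E\,(f-\bar f_t)(A_t)^2.$$
Since $\Phi_1=0\le\Phi_{T+1}$, inequality (11) gives
$$\sum_t\mathbb E\sum_{i<t}\delta_t(A_i)^2\le3\gamma/p.$$
Because $A_t^*$ and $A_t$ have the same law given $\mathcal H_t$, we also have $\sum_t\mathbb E\,\sigma(A_t^*;A_{<t})^2\le D$. Applying (12) to $\delta_t$ and then Cauchy–Schwarz gives $U\le\sqrt{D(1+3\gamma/p)}+D$. The claim follows since $\gamma\ge1$. ∎

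**Lemma 4.** $\sum_tv_t\le\sqrt{D(1+3Tp\beta U)}+D$.

*Proof.* We first bound the information in one target sample. Mutual information is at most the expected divergence from any $\mathcal G_t$-measurable reference distribution. Hence
$$I(\omega;A_t^*\mid\mathcal G_t)\le\mathbb E\,\mathrm{KL}\big(\pi_t^*\,\|\,S_{\beta,t}(\hat f_t)\big)=\beta u_t-\mathbb E\big[\log Z_{\beta,t}(f)-\log Z_{\beta,t}(\hat f_t)\big]\le\beta u_t.$$
The last step is Jensen's inequality for the convex function $\log Z_{\beta,t}$. It follows that $I(\omega;W_t\mid\mathcal G_t)\le p\beta u_t$.

Let $\mathcal I_t=I(\omega;W_{<t}\mid\mathcal H_t)$ and $O_t=(A_t,Y_t,\mathcal A_{t+1})$. Given $(\omega,\mathcal H_t)$, the observation $O_t$ is independent of $W_{\le t}$. Expanding $I(\omega,O_t;W_{\le t}\mid\mathcal H_t)$ in two ways gives
$$\mathcal I_t+I(\omega;W_t\mid\mathcal G_t)=I(O_t;W_{\le t}\mid\mathcal H_t)+\mathcal I_{t+1}.$$
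The first term on the right is at least $I(W_{<t};Y_t\mid\mathcal H_t,A_t)$. Sum over $t$, using $\mathcal I_1=0\le\mathcal I_{T+1}$, and apply (10) with $W=W_{<t}$. For $h_t=\hat f_t-\bar f_t$, this yields
$$\sum_t\mathbb E\,h_t(A_t)^2\le3p\beta U.\tag{13}$$

For each $t$, draw $a_1,\dots,a_T$ independently from $\bar\pi_t$ using fresh randomness. Then $\mathbb E\sum_ih_t(a_i)^2=T\,\mathbb E\,h_t(A_t)^2$. Adding points can only decrease $\sigma$, so
$$\mathbb E\,\sigma(A_t^*;a_{1:T})^2\le\frac1T\sum_i\mathbb E\,\sigma(A_t^*;a_{<i})^2=\frac1T\sum_i\mathbb E\,\sigma(a_i;a_{<i})^2\le\frac DT.$$
Apply (12) to $h_t$ with these points and sum over $t$. Cauchy–Schwarz and (13) give the claim. ∎

Let $B=(\beta D^2\gamma T)^{1/3}$. If $B\ge T$, the cube-root bound follows from (9). Otherwise take $p=D\gamma/B^2$, which is at most $1$ because $B^3\ge D\gamma T>D\gamma B$. Since $D\le T$, we have $1\le D\le B$. Lemma 3 gives $U\le3B$. Lemma 4 then gives
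$$\sum_tv_t\le\sqrt{D+9B^2}+D\le5B.$$
Thus $\sum_tr_t\le8B$.

### C.3 Total variation

Given $\mathcal H_t$, let $f_1,f_2,f_3$ be independent posterior draws with Gibbs distributions $P_1,P_2,P_3$. Put $h=\min\{1,\beta|f_1-f_2|\}$. If $Z_{\beta,t}(f_1)\ge Z_{\beta,t}(f_2)$, then $P_2/P_1\ge e^{\beta(f_2-f_1)}$, and so
$$d_{\rm TV}(P_1,P_2)=\mathbb E_{P_1}(1-P_2/P_1)_+\le\mathbb E_{P_1}h.$$
By symmetry, $d_{\rm TV}(P_1,P_2)\le\mathbb E_{P_1}h+\mathbb E_{P_2}h$ in all cases.

Since $e^h\le1+2h$, the Donsker–Varadhan inequality gives $\mathbb E_{P_i}h\le\mathrm{KL}(P_i\|P_3)+2\mathbb E_{P_3}h$ for $i=1,2$. Given $\mathcal H_t$, a draw from $P_3$ has law $\bar\pi_t$ and is independent of $(f_1,f_2)$. Therefore
$$\mathbb E\,d_{\rm TV}(P_1,P_2)\le2\beta r_t+4\beta\sqrt{2\,\mathbb E\,(f-\bar f_t)(A_t)^2}.$$
Summing over $t$ and using (11) gives $R_{\rm tv}\le2\beta R_{\rm rev}+10\beta\sqrt{\gamma T}$.

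### C.4 Forward KL after averaging

Let $\nu_t$ be the uniform mixture of $S_{\beta,t}(g)$ over a minimal $(1/\beta)$-cover of $\mathcal F$. Then $\pi_t^*\le e^2N(1/\beta)\,\nu_t$ pointwise. The mixture $\bar\pi_t$ minimizes the expected forward divergence given $\mathcal H_t$, so
$$\mathbb E\,\mathrm{KL}(\pi_t^*\|\bar\pi_t)\le\mathbb E\,\mathrm{KL}(\pi_t^*\|\nu_t)\le2+\log N(1/\beta).$$
Summing over $t$ completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

**Complexity of linear classes.** A $(d,s)$-linear class lies in a union of $\binom ds$ unit balls of normed spaces of dimension at most $s$. Hence $N(\alpha)\le(3d/\alpha)^s$ for $\alpha\le1$, and $\gamma\le2s\log(3dT)$.

By John's theorem, the span of $\mathcal F$ has coordinates with two properties. Every $h$ with $\|h\|_\infty\le1$ equals $\langle x'(\cdot),\vartheta\rangle$ with $\|\vartheta\|_2\le1$, and $\|x'(a)\|_2^2\le d$ for all $a$. With $V_t=T^{-1}\mathrm{Id}+\sum_{i<t}x'(a_i)x'(a_i)^\top$, we obtain
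$$\sigma(a_t;a_{<t})^2\le\min\{1,\|x'(a_t)\|^2_{V_t^{-1}}\}.$$
By the elliptical potential lemma [15, Lemma 11], these terms sum to at most $2\log(\det V_{T+1}/\det V_1)$. Thus $D\le2d\log(1+T^2)$.

**The other two branches.** We recall the derivation in [1]. Suppose that confidence sets built from $\mathcal H_t$ contain $f$ in all rounds with probability at least $1-1/T$, and let $b_t$ be their width at $A_t$. Theorem 4 of [1] bounds the KL regret of TS² by
$$4+\min\Big\{\mathbb E\sum_tb_t,\ \beta\,\mathbb E\sum_tb_t^2\Big\}.$$
The least-squares sets of [9, Proposition 6] have this coverage, and any two of their members satisfy $\sum_{i<t}(g-g')(A_i)^2=O(\gamma)$. Hence $b_t=O(\sqrt\gamma\,\sigma(A_t;A_{<t}))$, and the regret is $O(\min\{\sqrt{D\gamma T},\beta D\gamma\})$.

Together with (9) and Theorem 2, this gives $R_{\rm rev}=R_{\rm fwd}=\widetilde O(\Psi)$ for TS². The remaining Bayesian claims follow from Theorem 2, the trivial bound $R_{\rm tv}\le T$, and the fact that averaging does not increase regret.

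**Removing the prior.** With binary rewards there are finitely many histories. The strategies that assign a function $g_t\in[-1,1]^{\mathcal A_t}$ to each value of $\mathcal H_t$ therefore form a compact set. Averaged TS² belongs to this set, with $g_t=\beta^{-1}\log(\bar\pi_t/\mu_t)$.

Let the opponent choose $f\in\mathcal F$ and a deterministic rule for the action sets. Let the payoff be the sum of the three regrets, each divided by its upper bound proved above. This payoff is bounded and continuous in the learner's strategy.

Every finite mixture of the opponent's choices is an environment, and averaged TS² has payoff at most $3$ against it. The expected payoff is bilinear in the two mixed strategies, and the learner's mixed strategies form a weakly compact convex set. Sion's minimax theorem [16] gives one randomized learner with payoff at most $3$ against every choice of the opponent. Randomized rules for the action sets are mixtures of deterministic ones, so the same guarantee holds for them. ∎
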